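\documentclass[11pt,letterpaper]{article}

\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}^x}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Mean first exit times of Ornstein--Uhlenbeck processes \\ from centered balls: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The isotropic Ornstein--Uhlenbeck process (OUP) in $\R^d$ is a scaled Brownian motion (BM) with an added drift $-\theta X_t$.
For $\theta>0$, Kersting, Orvieto, Proske and Lucchi bounded its mean first exit time (MFET) from a centered ball on both sides.
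They deduced that it is asymptotically equivalent to the MFET of BM when $d\to\infty$ and all other parameters are fixed.
Their proof solves a singular boundary value problem and estimates the solution with inequalities for the incomplete Gamma function.
We prove the same bounds, with the same constants and in every dimension, without computing the MFET.
It suffices to evaluate one identity from It\^o's formula at three exponents and to use $e^y\geq 1+y$.
The two sharper bounds and the asymptotics are obtained for all real $\theta$.

The known exact formula for the MFET, which is no longer needed, follows by averaging the same identity.
\end{abstract}

\section{Introduction}

Let $d\geq 1$ be an integer, $\theta\in\R$ and $\sigma>0$, and put $\lambda:=\theta/\sigma^2$.
The $d$-dimensional Ornstein--Uhlenbeck process (OUP) solves
\begin{equation}\label{eq:sde}
    \mathrm{d}X_t=-\theta X_t\dd t+\sigma\dd B_t,
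\end{equation}
where $B_t$ is a standard Brownian motion (BM) in $\R^d$, independent of $X_0$.
Throughout, $L>0$ is a radius, $\Vert X_0\Vert=x\in[0,L]$ almost surely in the Euclidean norm, and
\[
    \tau_L:=\inf\{t\geq 0:\Vert X_t\Vert=L\}.
\]
Our subject is the \emph{mean first exit time} (MFET) $\E\tau_L$.
It arises, for example, in the study of optically trapped particles and of trading strategies \citep{grebenkov}.

For $\theta=0$, the MFET equals $(L^2-x^2)/(\sigma^2d)$.
Exact formulas with drift were given by \citet{graczyk} and \citet{grebenkov}, but they do not display the dependence on $d$ so plainly.
This dependence was determined by \citet{kersting}.
Their main result (Theorem~7 and Corollary~8 there) consists of two upper and two lower bounds for $\theta>0$, together with the consequence that a fixed drift does not affect the leading order of the MFET from a fixed ball as $d\to\infty$.

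Their proof, the only one of these four bounds that we know, first finds the MFET exactly and then estimates it.
We show that the bounds can be reached directly.
Each of them is built from the elementary integrals
\begin{equation}\label{eq:I}
    I(a):=\int_{x^2}^{L^2}e^{ar}\dd r
    =\begin{cases}
        \big(e^{aL^2}-e^{ax^2}\big)/a, & a\neq 0,\\
        L^2-x^2, & a=0,
    \end{cases}
\end{equation}
and It\^o's formula writes $I(a)$ as the mean of an integral over $[0,\tau_L]$.
All that remains is to compare an integrand with a constant.
The use of test functions in this way is classical; Remark~\ref{rmk:prior} says what we take from earlier work.

\paragraph{Contributions} From a single identity (Lemma~\ref{lem:identity}), we
\begin{enumerate}
    \item[(i)] reprove the four bounds of \citet{kersting} for $\theta>0$, by an argument that gives the sharper two for all $\theta\in\R$ (Theorem~\ref{thm:bounds}),
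    \item[(ii)] deduce the asymptotic equivalence with BM for any fixed $\theta\in\R$, $\sigma$ and $x<L$ (Corollary~\ref{cor:scaling}), and
    \item[(iii)] recover the known exact formulas (Theorem~\ref{thm:exact}), which are not used in (i) or (ii).
\end{enumerate}
The only facts we need from stochastic calculus are It\^o's formula and that an It\^o integral of a bounded integrand over a bounded time interval has mean zero.

\subsection{Structure of paper}

Section~\ref{sec:identity} establishes the identity.
Section~\ref{sec:mfet} derives from it the bounds, then the scaling in $d$, and lastly the exact formula.
Section~\ref{sec:discussion} explains the choice of exponents and records two by-products, and Section~\ref{sec:conclusion} concludes.

\section{An identity for the squared norm}
\label{sec:identity}

We work with $R_t:=\Vert X_t\Vert^2$.
This is a smooth function of $X_t$, so neither $x=0$ nor $d=1$ will need separate treatment.

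\begin{lemma}\label{lem:identity}
    We have $\E\tau_L<\infty$ and, for every $a\in\R$,
    \begin{equation}\label{eq:identity}
        I(a)=\sigma^2\,\E\int_0^{\tau_L}e^{aR_t}\big[d+2(a-\lambda)R_t\big]\dd t.
    \end{equation}
\end{lemma}

\begin{proof}
    By It\^o's formula, $\mathrm{d}R_t=\sigma^2(d-2\lambda R_t)\dd t+2\sigma X_t^\intercal\dd B_t$, and so $\mathrm{d}[R,R]_t=4\sigma^2R_t\dd t$.
    For $F(r):=\int_{x^2}^re^{au}\dd u$, it follows that
    \[
        \mathrm{d}F(R_t)=\sigma^2e^{aR_t}\big[d+2(a-\lambda)R_t\big]\dd t+2\sigma e^{aR_t}X_t^\intercal\dd B_t.
    \]
    Up to time $\tau_L$ we have $0\leq R_t\leq L^2$, so both integrands are bounded.
    Since $F(R_0)=0$, we get for all $n\in\mathbb{N}$
    \begin{equation}\label{eq:stopped}
        \E F(R_{\tau_L\wedge n})=\sigma^2\,\E\int_0^{\tau_L\wedge n}e^{aR_t}\big[d+2(a-\lambda)R_t\big]\dd t.
    \end{equation}
    For $a=|\lambda|$, the integrand is at least $d$ and the left-hand side is at most $I(|\lambda|)$.
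    Hence $\E\tau_L\leq I(|\lambda|)/(\sigma^2d)<\infty$, by monotone convergence.
    For arbitrary $a$, we may now let $n\to\infty$ in Eq.~\eqref{eq:stopped} by dominated convergence.
    As $F(R_{\tau_L})=F(L^2)=I(a)$, this gives Eq.~\eqref{eq:identity}.
\end{proof}

\section{Mean first exit time from a ball}
\label{sec:mfet}

\begin{theorem}\label{thm:bounds}
    For all $d\geq1$, $\sigma>0$, $L>0$, $x\in[0,L]$ and $\theta\in\R$,
    \begin{equation}\label{eq:bounds}
        \frac{1}{\sigma^2d}\,I\Big(\frac{2\lambda}{d+2}\Big)
        \ \leq\ \E\tau_L\ \leq\
        \frac{1}{\sigma^2d}\cdot\frac{2I(\lambda)+d\,I(0)}{d+2}.
    \end{equation}
    In particular, if $\theta>0$, then
    \begin{align}
        \E\tau_L&\ \leq\
        \frac{2}{\sigma^2d(d+2)}\bigg(\frac{e^{\lambda L^2}-e^{\lambda x^2}}{\lambda}+\frac d2\,(L^2-x^2)\bigg)
        \ \leq\ \frac{e^{\lambda L^2}-e^{\lambda x^2}}{\theta d},
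        \label{eq:upper}\\
        \E\tau_L&\ \geq\
        \frac{1+2/d}{2\lambda\sigma^2}\Big(e^{2\lambda L^2/(d+2)}-e^{2\lambda x^2/(d+2)}\Big)
        \ \geq\ \frac{L^2-x^2}{\sigma^2d}.
        \label{eq:lower}
    \end{align}
\end{theorem}

\begin{remark}[Relation to prior work]\label{rmk:prior}
    Eqs.~\eqref{eq:upper} and \eqref{eq:lower} are Theorem~7 of \citet{kersting}.
    That paper derives an SDE for $\Vert X_t\Vert$ with L\'evy's characterization and passes to a boundary value problem by the Andronov--Vitt--Pontryagin formula.
    It verifies a solution, addresses uniqueness, and treats $x=0$ by the strong Markov property.
    It then rewrites the solution with the incomplete Gamma function and applies two inequalities of \citet[Theorem~4.1]{neuman}.
    Of this chain, we retain only the initial It\^o computation of $\mathrm{d}R_t$.

    Lemma~\ref{lem:identity} is an instance of Dynkin's formula.
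    Its case $a=\lambda=0$ is the textbook computation for BM \citep[Section~7.4]{oksendal}, and exponential test functions are a standard way to show that exit times have finite mean \citep[Section~5.7]{karatzas}.
    For $\theta=1$ and $\sigma^2=2$, the MFET is the torsion function studied by \citet{nguyen}.
    Their Theorem~4.1, proved from the exact solution, implies the weaker bound in Eq.~\eqref{eq:lower}.
    Their Proposition~5.5 uses a quadratic barrier on planar ellipses, an analytic counterpart of our case $a=0$.

    What we add is the choice of test functions below, for which each side of Eq.~\eqref{eq:bounds} reduces to $e^y\geq1+y$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
    \emph{Upper bound:}
    Use Eq.~\eqref{eq:identity} with $a=\lambda$ and with $a=0$.
    Since $e^y-y\geq1$ for all real $y$,
    \[
        2I(\lambda)+d\,I(0)
        =\sigma^2d\;\E\int_0^{\tau_L}\big[d+2\big(e^{\lambda R_t}-\lambda R_t\big)\big]\dd t
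        \ \geq\ \sigma^2d(d+2)\,\E\tau_L.
    \]

    \emph{Lower bound:}
    Use Eq.~\eqref{eq:identity} with $a=2\lambda/(d+2)$, for which $2(a-\lambda)=-ad$.
    Since $e^y(1-y)\leq e^ye^{-y}=1$ for all real $y$,
    \[
        I(a)=\sigma^2d\;\E\int_0^{\tau_L}e^{aR_t}(1-aR_t)\dd t
        \ \leq\ \sigma^2d\;\E\tau_L.
    \]

    This proves Eq.~\eqref{eq:bounds}.
    For $\theta>0$, the first inequalities in Eqs.~\eqref{eq:upper} and \eqref{eq:lower} are Eq.~\eqref{eq:bounds} written out with Eq.~\eqref{eq:I}.
    The second ones amount to $I(0)\leq I(\lambda)$ and $I(0)\leq I(2\lambda/(d+2))$, which hold because $I$ is nondecreasing.
\end{proof}

\subsection{Scaling in high dimensions}

\begin{corollary}\label{cor:scaling}
    Fix $\theta\in\R$, $\sigma>0$ and $0\leq x<L$. Then
    \[
        \E\tau_L\ \sim\ \frac{L^2-x^2}{\sigma^2d}\qquad\text{as }d\to\infty.
    \]
    (For $x=L$, both sides are zero for all $d$.)
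\end{corollary}

\begin{proof}
    Multiply Eq.~\eqref{eq:bounds} by $\sigma^2d$.
    The function $I$ is continuous and does not depend on $d$, so both outer terms tend to $I(0)=L^2-x^2$.
\end{proof}

The case $\theta\geq0$ is Corollary~8 of \citet{kersting}, so the proof of their main result is now complete.

\subsection{The exact formula}

The formulas on which the original proof rests \citep[Theorem~4]{kersting} also follow from Lemma~\ref{lem:identity}.
Versions of the first appear in \citet[Theorem~2.2]{graczyk} and \citet[Eq.~(75)]{grebenkov}.
The integral over $s\in[0,1]$ in the proof occurs in \citet[Eq.~(4)]{nguyen}, where it is obtained by solving the radial ODE.

\begin{theorem}\label{thm:exact}
    For all $d\geq1$, $\sigma>0$, $L>0$, $x\in[0,L]$ and $\theta\in\R$,
    \begin{equation}\label{eq:exact}
        \E\tau_L=\frac{2}{\sigma^2}\int_x^Lz^{1-d}e^{\lambda z^2}\int_0^zv^{d-1}e^{-\lambda v^2}\dd v\dd z.
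    \end{equation}
    If $\theta>0$, then, with $\gamma(p,y):=\int_0^yu^{p-1}e^{-u}\dd u$,
    \begin{equation}\label{eq:gamma}
        \E\tau_L=\frac{1}{\sigma^2\lambda^{d/2}}\int_x^Lz^{1-d}e^{\lambda z^2}\gamma(d/2,\lambda z^2)\dd z.
    \end{equation}
\end{theorem}

\begin{proof}
    Take $a=\lambda(1-s^2)$ in Eq.~\eqref{eq:identity}, multiply by $s^{d-1}$, and integrate over $s\in[0,1]$.
    Fubini's theorem applies because the integrand is bounded and $\E\tau_L<\infty$.
    For every $r$,
    \[
        \int_0^1s^{d-1}e^{\lambda(1-s^2)r}\big[d-2\lambda s^2r\big]\dd s
        =\Big[s^de^{\lambda(1-s^2)r}\Big]_{s=0}^{s=1}=1,
    \]
    and therefore
    \[
        \int_{x^2}^{L^2}\int_0^1s^{d-1}e^{\lambda(1-s^2)r}\dd s\dd r=\sigma^2\,\E\tau_L.
    \]
    Substituting $r=z^2$ and $s=v/z$ gives Eq.~\eqref{eq:exact}.
    For $\lambda>0$, substituting $u=\lambda v^2$ turns the inner integral of Eq.~\eqref{eq:exact} into $\frac12\lambda^{-d/2}\gamma(d/2,\lambda z^2)$, which gives Eq.~\eqref{eq:gamma}.
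\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Why these three exponents?}
Eq.~\eqref{eq:identity} would give the MFET exactly if its integrand were constant.
Near $r=0$,
\[
    e^{ar}\big[d+2(a-\lambda)r\big]=d+\big[(d+2)a-2\lambda\big]r+O(r^2).
\]
The linear term vanishes for $a=2\lambda/(d+2)$.
It also vanishes if we average the exponents $0$ and $\lambda$ with weights in the ratio $d:2$.
The proof of Theorem~\ref{thm:bounds} shows that $r=0$ is a global maximum of the integrand in the first case and a global minimum in the second.

\paragraph{How fast may the radius grow?}
\citet[Section~5]{kersting} argue informally that the drift becomes visible once $L$ is of order $\sqrt d$.
This can now be checked quickly.
Let $\theta\geq0$, $\sigma>0$ and $0\leq x<L$ all depend on $d$, and let $Q:=\sigma^2d\;\E\tau_L/(L^2-x^2)$ be the ratio of the MFETs of OUP and BM.
Then
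\[
    Q\geq1+\frac{\lambda L^2}{d+2}
    \qquad\text{and}\qquad
    \Big(1-\frac{2\lambda L^2}{d}\Big)\,Q\leq1.
\]
The first inequality follows from Eq.~\eqref{eq:bounds}, because $e^{ar}\geq1+ar$ gives $I(a)\geq I(0)\,[1+a(L^2+x^2)/2]$.
The second follows from Eq.~\eqref{eq:identity} with $a=0$ and $R_t\leq L^2$.
Hence $Q\to1$ as $d\to\infty$ if and only if $\lambda L^2/d\to0$.

\paragraph{Is spherical symmetry of the drift needed?}
It is not needed for Eq.~\eqref{eq:bounds}.
Replace $\theta$ in Eq.~\eqref{eq:sde} by a real $d\times d$ matrix $\Theta$ such that
\[
    \lambda_-\Vert y\Vert^2\leq y^\intercal\Theta y/\sigma^2\leq\lambda_+\Vert y\Vert^2\qquad\text{for all }y\in\R^d.
\]
The proof of Lemma~\ref{lem:identity} applies with $X_t^\intercal\Theta X_t/\sigma^2$ in place of $\lambda R_t$, and with $a=|\lambda_+|$ in the finiteness step.
Thus Eq.~\eqref{eq:identity} holds with ``$\geq$'' for $\lambda=\lambda_+$ and with ``$\leq$'' for $\lambda=\lambda_-$.
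These are the directions used for the upper and the lower bound, respectively.
So Eq.~\eqref{eq:bounds} remains true with $\lambda_-$ on the left and $\lambda_+$ on the right, and Corollary~\ref{cor:scaling} remains true if $\lambda_\pm$ can be chosen independently of $d$.

\section{Conclusion}
\label{sec:conclusion}

The bounds of \citet{kersting} on the MFET of the OUP from a centered ball, and with them the high-dimensional equivalence with BM, follow from Eq.~\eqref{eq:identity} at the exponents $0$, $\lambda$ and $2\lambda/(d+2)$.
No boundary value problem has to be solved and no special function has to be estimated.
Averaging the same identity over the exponents between $0$ and $\lambda$ returns the exact formula.

\end{document}
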